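\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}

\title{The Price of Adaptive Time Scales in Zeroth-Order\\ Distributed Time-Varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}.
This paper determines how well a stochastic multi-agent system can track an optimum of unknown speed from noisy function values. Performance is measured by the ultimate mean-square tracking error. Let $d$ be the dimension and $N$ the effective noise level of the network. Among all causal protocols whose error is at most $A$ when the optimum is at rest, the best error at speed $M$ is shown to have the order
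\[
(d^2NM)^{2/5}+(dNM/A)^{2/3}.
\]
Consequently, knowing only that the speed lies in $[M_0,M_1]$ multiplies the optimal error by $\max\{1,d^{-2/5}(M_1/M_0)^{4/25}\}$. Adaptation is free exactly when $M_1/M_0=O(d^{5/2})$, and it has a polynomial price beyond that range. If no bound on the speed is known, the best possible growth of the error is $(M\ln\ln M)^{2/3}$. In all three statements the upper and lower bounds match up to constants that depend only on the condition number. The upper bounds are attained by distributed slow-fast protocols that select their own time scales, and they do not require convexity. The lower bounds hold for centralized protocols and quadratic costs.

\section{Introduction}

In distributed time-varying optimization, a network of agents follows the minimizer of a sum of local costs that change with time. Gradient-based protocols for this task are well developed \cite{Rahili,Simonetto}. With noise-free function values, extremum seeking can track a moving optimum exactly \cite{Yilmaz}. For stochastic multi-agent systems (SMASs), Li and Huang \cite{LH} recently proposed a zeroth-order slow-fast scheme and studied its ultimate mean-square tracking error. Its time scales and probing radius are set in advance. The first problem raised in their conclusion is to find mechanisms that adapt the time scales to the environment.

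Earlier work suggests that such adaptation should be cheap. Extremum seeking schemes that adjust their dither or gain have been designed in \cite{Moase,Danielson}. In pointwise nonparametric estimation, unknown regularity costs only a logarithm \cite{Lepski}. For strongly convex costs and noisy function values, Besbes, Gur and Zeevi \cite{BGZ} found the optimal dynamic regret when the variation of the costs is known. Wang \cite{Wang}, building on \cite{WeiLuo}, attained it up to logarithms without that knowledge. Further results in this direction appear in \cite{Liu,Akhtar}. However, regret is a sum over time, so it tolerates large excursions if they are rare. An ultimate bound must hold at every late time.

The closest negative results also concern regret. Garivier and Moulines \cite{GM} showed that a bandit policy with small stationary regret has large regret after some change. Daniely, Gonen and Shalev-Shwartz \cite{DGS} ruled out strongly adaptive regret under bandit feedback. Polynomial costs of adapting to spatial smoothness were found in \cite{LC,Hadiji}. The conflict behind these results, that a learner who explores little notices little, is also the starting point here. To our knowledge, the cost of an unknown speed has not been determined for the ultimate zeroth-order tracking error.

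Three difficulties arise. First, an ultimate bound ignores any finite number of changes, and a protocol may learn the speed from earlier ones. A lower bound therefore needs one fixed cost that surprises the protocol infinitely often. Second, noticing that the optimum has moved turns out to be $d$ times cheaper than finding where it went, so an optimal protocol should separate the two tasks. Third, false alarms must be controlled at infinitely many scales without the logarithmic loss of a union bound.

We work in continuous time, and each agent measures its own cost at its own position in white noise. This differs from \cite{LH}, where exact values at $2d$ shifted points are available. In our model, as for a physical agent, probing contributes to the tracking error. The contributions are the following.
\begin{itemize}
\item We find the optimal trade-off between the error at rest and the error at speed $M$, over all causal protocols (Theorem \ref{th:main}(i)). In particular, a protocol that converges exactly on static costs has an unbounded worst-case error under arbitrarily slow drift.
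\item We determine the price of adaptation over every interval of speeds, with the threshold $M_1/M_0\asymp d^{5/2}$ (Theorem \ref{th:main}(ii)).
\item We show that an iterated logarithm is necessary and sufficient when the range of speeds is unbounded (Theorem \ref{th:main}(iii)).
\item We construct slow-fast protocols that attain these limits on every connected graph. Only the optimum has to move at bounded speed. The local costs may be non-convex and need no continuity in time.
\end{itemize}

Section 2 collects standard facts. Section 3 states the problem and describes the protocols. Section 4 contains the results and their proofs. Section 5 evaluates the lower bound in an example, and Section 6 concludes.

\section{Preliminaries}

\subsection{Basic Lemmas}

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. The letters $c,C$ denote positive constants that depend at most on the condition number $\kappa$ defined below, and $a\asymp b$ means $cb\le a\le Cb$. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

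\begin{lemma}\label{lem:sphere}
Let $v$ be uniform on the unit sphere of $\mathbb{R}^d$.
\begin{enumerate}
\item[(i)] For $g\ne0$ and $0<s<1$, $\E\ip gv^2=\|g\|^2/d$ and $P(\sqrt d\,|\ip gv|\le s\|g\|)\le s$.
\item[(ii)] If $w$ is odd and $\ell$-Lipschitz on the unit ball, then $\E w(v)^2\le2\ell^2/d$.
\item[(iii)] If $\nabla F$ is $\kappa$-Lipschitz, then $\|\frac dr\E[F(m+rv)v]-\nabla F(m)\|\le\kappa r$.
\end{enumerate}
\end{lemma}

Part (i) is direct for $d\le2$, and for $d\ge3$ the density of $\ip{e_1}{v}$ is at most $\sqrt{d/2\pi}$. Part (ii) is direct for $d=1$, and otherwise follows from the Poincar\'e inequality on the sphere, whose constant is $1/(d-1)$. In (iii), the first term is the average of $\nabla F$ over the ball of radius $r$ about $m$ \cite{FKM}. The next lemma records two Chernoff bounds and the gambler's ruin formula.

\begin{lemma}\label{lem:tail}
One has $P(\chi^2_d>y)\le2^{d/2}e^{-y/4}$. Consider also a sequence of independent yes/no votes. If each is yes with probability at most $1/8$, then at least half of the first $j$ votes are yes with probability at most $(2/3)^j$. If each is yes with probability at least $7/8$, then the noes ever outnumber the yeses with probability at most $1/7$.
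\end{lemma}

\begin{lemma}\cite[Theorem 2.22]{HH}\label{lem:lln}
The averages $K^{-1}\sum_{j\le K}X_j$ of a uniformly integrable martingale difference sequence tend to zero in $L^1$.
\end{lemma}

\begin{lemma}\cite{Riesz}\label{lem:max}
Let $\pi\ge0$ be integrable on $\mathbb{R}$ and $a>0$. The set of $t$ such that $\int_{t-\tau}^t\pi\ge a\tau$ for some $\tau>0$ has measure at most $a^{-1}\int\pi$.
\end{lemma}

\subsection{Graph theory}

The $n$ agents are the vertices of a fixed connected undirected graph. As in \cite{LH}, neighbours communicate without delay. If each agent holds a vector, all agents can learn the average with $2(n-1)$ messages, by summing along a spanning tree and sending the result back. Our protocols use a common random seed and finitely many such averages in each bounded time interval.

\subsection{Stability}

The \emph{ultimate mean-square bound} of a process $z$ is $\limsup_{t\to\infty}\E\|z(t)\|^2$. We use the following form of Gr\"onwall's inequality.

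\begin{lemma}\label{lem:comp}
If $\dot y\le a(t)(b(t)-y)$ and $\inf_ta(t)>0$, then $y(t)\le\max\{y(0),\sup_{s\le t}b(s)\}$ and $\limsup y\le\limsup b$.
\end{lemma}

\section{Problem Formulation}

\subsection{Distributed optimization}

Agent $i$ has a state $x_i\in\mathbb{R}^d$ and a scalar measurement $Y_i$, with
\begin{equation}\label{model}
dx_i=u_i\,dt+\sigma_i(t,x_i)\,dB,\quad x_i(0)=x_i^o,\qquad dY_i=f_i(t,x_i)\,dt+\nu\,dW_i .
\end{equation}
Here $\nu>0$, $B$ is a Brownian motion of any finite dimension, and the $W_i$ are scalar Brownian motions. These processes and the square-integrable initial state are independent. Each $\sigma_i$ is Lipschitz in $x$ and has Frobenius norm at most $\bar\sigma$. The costs are deterministic.

\begin{assumption}\label{A}
Fix $0<\mu\le L$. The costs $(f_i)$ belong to the class $\mathcal C(M)$, $M\ge0$, if the following hold.
\begin{enumerate}
\item[(i)] Each $f_i$ is measurable in $t$ and has an $L$-Lipschitz gradient in $x$. The quantity $|f_i(t,0)|+\|\nabla f_i(t,0)\|$ is bounded by some polynomial in $t$.
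\item[(ii)] For some path $x^*_t$, the mean $F=\frac1n\sum_if_i$ satisfies $\ip{\nabla F(t,x)}{x-x_t^*}\ge\mu\|x-x_t^*\|^2$ for all $t,x$.
\item[(iii)] $\|x_t^*-x_s^*\|\le M|t-s|$ for all $s,t$.
\end{enumerate}
\end{assumption}

Condition (ii) is the restricted secant inequality. It holds for $\mu$-strongly convex $F$, and it implies that $x_t^*$ is the unique minimizer. Put
\[
\kappa=L/\mu,\qquad N=\nu^2/(n\mu^2).
\]
After dividing $f_i$, $Y_i$ and $\nu$ by $\mu$, we assume from now on that $\mu=1$ and $L=\kappa$.

A \emph{protocol} $\Pi$ is any causal rule that computes $u$ from the past of $(x,Y)$ and an independent random seed. We require only that the closed loop have a unique global solution for all costs as above, with $x$ a non-anticipative functional of $(x^o,\text{seed},B,Y)$. The protocol may depend on $d,n,\mu,L,\nu$.

\begin{problem}
Determine how small the values
\[
\Err_\Pi(M)=\sup_{(f_i)\in\mathcal C(M)}\ \limsup_{t\to\infty}\ \E\Big[\frac1n\sum_{i=1}^n\|x_i(t)-x_t^*\|^2\Big]
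\]
can be made at several speeds $M$ by one protocol $\Pi$.
\end{problem}

We write $\Err^*(M)=\inf_\Pi\Err_\Pi(M)$ for the best error when $M$ is known.

\subsection{Slow-fast coupling system}

All agents keep the same slow variable $m(t)$, with $m(0)=0$, and the same probing point $p(t)$. The fast subsystem is \eqref{model} with
\begin{equation}\label{fast}
u_i=-(x_i-p(t))/\varepsilon(t).
\end{equation}
The slow variable is updated on a hierarchy of time scales, and the measurements decide which of them acts.

\smallskip\noindent\emph{Levels.} Fix $A>0$ and one of the weight sequences
\[
\text{Design I: }D_k=5(1+|k-k_1|)^{3/2},\qquad\text{Design II: }D_k=d+\ln(k+1),
\]
where $k_1\ge0$ is an integer. For $k\ge0$ put $r_k=4^k\sqrt A$ and $Q_k=\lceil40\cdot8^kD_k\rceil$. Let $T_k$ be the least integer power of $2$ such that
\begin{equation}\label{Tk}
T_k\ge1280\,\frac{dN(d+16^kD_k)}{r_k^4}=1280\Big(\frac{d^2N}{r_k^4}+\frac{dND_k}{Ar_k^2}\Big).
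\end{equation}
Since $1/4\le D_{k+1}/D_k\le4$, we have $4\le T_k/T_{k+1}\le256$. A \emph{round} of level $k$ is an interval $[jT_k,(j+1)T_k)$, divided into $4Q_k$ equal \emph{slots}. Rounds of different levels are nested. In \emph{epoch} $q$, the interval $[qT_0,(q+1)T_0)$, only levels $0,\dots,q$ operate, and $\varepsilon(t)=\varepsilon_q\le1/(q+1)$.

\smallskip\noindent\emph{Channels.} Epoch $q$ is cut into \emph{cycles} of a length $h_q$ that divides the slot lengths of levels $0,\dots,q$. The numbers $h_q$ and $\varepsilon_q$ are chosen in Theorem \ref{th:red}. The \emph{phase} at time $t$ is the fractional part of $t/h_q+U$, where $U$ is uniform on $[0,1)$ and is drawn once. The phase assigns $t$ to a channel:
\[
[0,\tfrac14):\text{ monitoring},\qquad[\tfrac14,\tfrac12):\text{ correction},\qquad[1-2^{-k-1},1-2^{-k-2}):\text{ test }k .
\]
Each cycle has its own uniform sign $\zeta$ and its own uniform orthogonal matrix. The monitoring and correction channels are each cut into $d$ equal phase intervals, on which $\xi(t)$ equals the successive columns of this matrix. Each slot has its own uniform unit vector $v$. All draws are independent. Set
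\[
p(t)=m(t)+\begin{cases}
r_0\xi&\text{in the monitoring channel},\\
r_k\zeta v&\text{in test channel $k$, if level $k$ is voting},\\
r_k\xi&\text{in the correction channel, if level $k$ is correcting},\\
0&\text{otherwise}.
\end{cases}
\]
In the two middle cases we say that level $k$ is \emph{probing}. Let $\bar Y=\frac1n\sum_iY_i$, and let $J$ be the part of a time interval that lies in a given channel. The scalar and vector \emph{readings} on $J$ with radius $r$ are
\[
\frac1{r|J|}\int_J\zeta\,d\bar Y\qquad\text{and}\qquad\frac d{r|J|}\int_J\xi\,d\bar Y .
\]
Each is one network average of locally computed integrals.

\smallskip\noindent\emph{A round of level $k$} has three stages.
\begin{enumerate}
\item \emph{Screening} (first quarter, Design II only). Take the vector reading $V$ in the monitoring channel, with radius $r_0$. Abandon the round unless $\|V\|>45\kappa^2r_k$.
\item \emph{Voting} (middle half). Start at a slot chosen uniformly among the first $Q_k$ slots of this half. In each successive slot take the scalar reading $Z$ in test channel $k$, with radius $r_k$, and vote yes if $\sqrt d\,|Z|>45\kappa^2r_k$. Abandon the round as soon as the noes outnumber the yeses. Otherwise stop after $Q_k$ votes.
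\item \emph{Correction} (last quarter). First cancel the current rounds of all lower levels. Then take the vector reading $G$ in the correction channel, with radius $r_k$. At the end of the round make the \emph{move} $m\leftarrow m-r_kG/\|G\|$, where $0/\|0\|=e_1$.
\end{enumerate}
An abandoned or cancelled round does nothing further. Hence at most one level corrects at any time, and $m$ is constant during a round until that round is cancelled or ends.

\begin{remark}
A vote measures only one directional derivative. This is enough to notice a displacement, and it takes $d$ times less probing than a gradient estimate. The vector reading is the spherical estimator of \cite{FKM}, and the voting rule is a truncated sequential test in the manner of Wald \cite{Wald}. Randomly timed checks at many scales are used for regret in \cite{WeiLuo,Wang}.
\end{remark}

\section{Main results}

We first remove the fast subsystem and analyse the slow one. We then prove the lower bounds and combine the two sides.

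\subsection{Stochastic Singular Perturbation Analysis}

Let $\mathcal F_t$ be generated by $x^o$, $U$, the Brownian motions up to time $t$, and the draws of all cycles, slots and rounds that begin before $t$. Put $\bar W=n^{-1/2}\sum_iW_i$. Consider a round that begins at $t_0$, and let $m=m(t_0)$. For every reading that this round could take, define the \emph{reduced reading}
\begin{align*}
Z^\circ&=\frac1{|J|}\int_J\frac{F(t,m+rv)-F(t,m-rv)}{2r}\,dt+\frac{\sqrt N}{r|J|}\int_J\zeta\,d\bar W,\\
G^\circ&=\frac1{|J|}\int_J\frac dr\,\E_{v'}[F(t,m+rv')v']\,dt+\frac{d\sqrt N}{r|J|}\int_J\xi\,d\bar W,
\end{align*}
where $v'$ is uniform on the sphere. Define $V^\circ$ like $G^\circ$. These variables exist whether or not the reading is taken. We call the stochastic integral term the \emph{noise} of the reading.

Since $\zeta^2=1$ and $\int_J\xi\xi^Tdt=|J|I/d$, the noises are centred Gaussian, with variance $N/(r^2|J|)$ and covariance $dNI/(r^2|J|)$ respectively. Within the round they are independent of each other, of $\mathcal F_{t_0}$ and of the draws.

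Up to the end of epoch $q$, both $\|m\|$ and $\|p\|$ are at most
\[
R_q=r_0q^2+r_q+\sum_{q'\le q}\sum_{k\le q'}r_kT_0/T_k .
\]
Let $\Omega_q$ be the event that every reading completed in epoch $q$ is within $r_0/\sqrt d$ of its reduced version.

\begin{theorem}\label{th:red}
The numbers $h_q,\varepsilon_q$ can be chosen, independently of $M$ and of the costs, so that for all costs in $\mathcal C(M)$:
\begin{enumerate}
\item[(i)] $P(\Omega_q^c)\le e^{-3R_q/r_0}$ for all large $q$;
\item[(ii)] $\limsup_t\E\|x_i-x_t^*\|^2\le2\limsup_t\E\|p-x_t^*\|^2$ for every $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Up to the end of epoch $q$, It\^o's formula and $\varepsilon\le1$ give
\[
\tfrac d{dt}\E\|x_i\|^2\le\varepsilon^{-1}\big(R_q^2+\bar\sigma^2-\E\|x_i\|^2\big).
\]
For large $q$ we therefore have $\bar\sigma\le R_q$, $\E\|x_i\|^2\le2R_q^2$ and $|f_i(t,0)|+\|\nabla f_i(t,0)\|\le e^q$ throughout epoch $q$. Let $C_q$ denote constants that depend only on $q,d,N,\kappa,A$ and $(D_k)$.

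A completed reading differs from its reduced version by two terms. The first arises when $f_i(t,x_i)$ is replaced by $f_i(t,p)$. It is at most
\[
\frac{C_q}n\sum_i\int_{qT_0}^{(q+1)T_0}\big(\|x_i-p\|+\|x_i-p\|^2\big)dt .
\]
Given $U$, the epoch splits into at most $C_q/h_q$ fixed intervals on which $p$ is constant. On such an interval with left endpoint $t'$, \eqref{fast} gives $\E\|x_i-p\|^2\le C_q(e^{-2(t-t')/\varepsilon_q}+\varepsilon_q)$, the moment bounds above being valid conditionally on $U$. Thus $\E\int\|x_i-p\|^2dt\le C_q\varepsilon_q/h_q$.

The second term arises when $\zeta F(t,m+r\zeta v)$ or $\xi F(t,m+r\xi)$ is replaced by its mean over the draws of the cycle. This term is defined whether or not the reading is taken. Given $\mathcal F_{t_0}$ and $v$, it is a sum of at most $T_0/h_q$ independent centred terms, each bounded by $C_qh_q$. Its second moment is therefore at most $C_qh_q$.

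The epoch has at most $C_q$ possible readings. By Markov's inequality, (i) holds if we choose first $h_q$ and then $\varepsilon_q$ small enough.

(ii) For $y=\E\|x_i-x_t^*\|^2$, It\^o's formula and Young's inequality give
\[
\dot y\le\frac1{2\varepsilon}\big(2\E\|p-x_t^*\|^2+4\varepsilon^2M^2+2\varepsilon\bar\sigma^2-y\big).
\]
Since $\varepsilon(t)\to0$, Lemma \ref{lem:comp} applies.
\end{proof}

\subsection{Convergence Analysis of the Reduced System}

Fix costs in $\mathcal C(M)$, and let $k_0$ be the least $k\ge0$ with
\begin{equation}\label{k0}
MT_k\le r_k/(32\kappa).
\end{equation}
Then \eqref{k0} holds for all $k\ge k_0$. Consider a round of level $k\ge k_0$ that begins at time $t_0$ in epoch $q$, and put $z=m(t_0)-x^*_{t_0}$. Call the round \emph{near} if $\|z\|<8\kappa r_k$ and \emph{far} if $\|z\|\ge1000\kappa^2r_k$. Let $\beta_k=1$ in Design I and $\beta_k=e^{-19D_k}$ in Design II. In both designs $\sum_k\beta_k/D_k\le1$.

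\begin{lemma}\label{lem:round}
There are events $\mathsf F$ (the round is \emph{faulty}) and $\mathsf S$ in $\mathcal F_{t_0+T_k}$ with the following properties.
\begin{enumerate}
\item[(i)] $P(\mathsf F\mid\mathcal F_{t_0})\le e^{-15\cdot8^k}$. On $\Omega_q\setminus\mathsf F$, a move made by the round decreases $\|m-x_t^*\|$ by at least $r_k/(16\kappa)$.
\item[(ii)] If the round is far, then $P(\mathsf S^c\mid\mathcal F_{t_0})\le0.143$, and on $\Omega_q\cap\mathsf S$ the round either makes a move or is cancelled.
\item[(iii)] For each fixed $t$ in the round,
\[
r_k^2\,P(\Omega_q,\ \text{the round is near},\ \text{level $k$ is probing at }t)\le A\big(\beta_k/D_k+16^ke^{-16\cdot8^k}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_k$, $m=m(t_0)$ and $z_t=m-x_t^*$. By \eqref{k0}, $\|z_t-z\|\le r/(32\kappa)$ during the round. Assumption \ref{A} gives $\|\nabla F(t,m)\|\le\kappa\|z_t\|$ and $\ip{\nabla F(t,m)}z\ge\|z_t\|(\|z_t\|-r/32)$. Hence the average $g$ of $\nabla F(t,m)$ over the set $J$ of any reading satisfies
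\begin{equation}\label{g}
\|g\|\le\kappa\|z\|+r,\qquad\text{and}\qquad\ip gz\ge\tfrac78\|z\|^2\ \text{ if }\|z\|\ge8\kappa r .
\end{equation}
In particular, $\|g\|\le9\kappa^2r$ in a near round and $\|g\|\ge875\kappa^2r$ in a far round. Probabilities below are conditional on $\mathcal F_{t_0}$.

\emph{Votes.} Here $|J|=2^{-k-2}T_k/(4Q_k)$ and $Q_k\le80\cdot8^kD_k$. By \eqref{Tk}, the noise $\eta$ has variance at most $r^2/d$. We can write $Z^\circ=\ip gv+w(v)+\eta$, where $w$ is odd and $\kappa r$-Lipschitz on the unit ball. Lemma \ref{lem:sphere}(ii) gives $\E(w(v)+\eta)^2\le3\kappa^2r^2/d$, so
\[
P\big(\sqrt d\,|w(v)+\eta|>7\kappa r\big)\le1/16 .
\]
By Lemma \ref{lem:sphere}(i), with probability at least $15/16$ we have $\sqrt d\,|\ip gv|\le36\kappa^2r$ in a near round, and $\sqrt d\,|\ip gv|>54\kappa^2r$ in a far round.

Call a slot a \emph{possible yes} if $\sqrt d\,|Z^\circ|>44\kappa^2r$ and a \emph{sure yes} if $\sqrt d\,|Z^\circ|>46\kappa^2r$. A possible yes has probability at most $1/8$ in a near round. A sure yes has probability at least $7/8$ in a far round. The slots are independent of each other and of the starting slot. On $\Omega_q$, every yes vote is a possible yes, and every vote cast in a sure-yes slot is yes.

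\emph{Vector readings.} Here $|J|=T_k/16$. By \eqref{Tk}, the noise variance per coordinate is at most $r^2/(80(d+16^k))$ for $G^\circ$ and at most $r^2/(80D_k)$ for $V^\circ$. By Lemma \ref{lem:tail}, the noise of $G^\circ$ exceeds $r$ in norm with probability at most $e^{-20\cdot16^k}$. In Design II, where $D_k\ge d$, the noise of $V^\circ$ does so with probability at most $\beta_k$. If the noise is at most $r$, then on $\Omega_q$ the reading is within $3\kappa r$ of its $g$, by Lemma \ref{lem:sphere}(iii). In that case the screening rejects a near round and accepts a far one.

\emph{Proof of (i).} Let $\mathsf F$ be the union of two events. The first is that the noise of $G^\circ$ exceeds $r$. The second is that the round is near and at least half of the $Q_k$ slots from the starting slot on are possible yeses. Since $(2/3)^{Q_k}\le e^{-16\cdot8^k}$, the probability bound follows.

On $\Omega_q\setminus\mathsf F$, a move requires $\|z\|\ge8\kappa r$, and then $\|G-g\|\le3\kappa r\le\frac38\|z\|$. By \eqref{g}, $\ip Gz\ge\frac12\|z\|^2$ and $\|G\|\le2\kappa\|z\|$. Therefore
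\[
\Big\|z-\frac{rG}{\|G\|}\Big\|^2\le\|z\|^2-\frac{r\|z\|}{2\kappa}+r^2\le\Big(\|z\|-\frac r{8\kappa}\Big)^2 .
\]
Measuring from the current optimum instead of $x^*_{t_0}$ changes the decrease by at most $2r/(32\kappa)$.

\emph{Proof of (ii).} Let $\mathsf S$ be the event that, along the $Q_k$ slots from the starting slot on, the sure yeses are never outnumbered by the other slots. In Design II require also that the noise of $V^\circ$ be at most $r$. In a far round, $P(\mathsf S^c)\le1/7+e^{-19}<0.143$, and on $\Omega_q\cap\mathsf S$ the round is not abandoned.

\emph{Proof of (iii).} Suppose the round is near and $\Omega_q$ holds. The slot containing $t$ can carry vote number $j+1$ only if the starting slot lies $j$ slots earlier, at least half of those $j$ slots are possible yeses, and, in Design II, the noise of $V^\circ$ exceeds $r$. Summing over $j$ gives probability at most $3\beta_k/Q_k$. The event that $t$ lies in test channel $k$ depends only on $U$, and its unconditional probability is $2^{-k-2}$. A correction takes place with probability at most $(2/3)^{Q_k}$. The left side of (iii) is thus at most $16^kA\,(3\cdot2^{-k-2}\beta_k/Q_k+e^{-16\cdot8^k})$, which gives the claim.
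\end{proof}

\begin{lemma}\label{lem:track}
Both designs satisfy $\Err_\Pi(M)\le Cr_{k_0}^2$.
\end{lemma}

\begin{proof}
We use an exponential drift argument as in \cite{Hajek}. Write $r=r_{k_0}$, $T=T_{k_0}$ and
\[
X_j=\|m(jT)-x^*_{jT}\|/r,\qquad X_j^*=\sup_{jT\le t\le(j+1)T}\|m(t)-x_t^*\|/r .
\]
Let $j$ be large, and let $q$ be the epoch containing the block $[jT,(j+1)T)$. Then $X_j^*\le2R_q/r_0$ surely, because $x^*_t$ grows at most linearly.

The block contains at most $256^i$ rounds of level $k_0+i$. Let $n_i$ of them be faulty, and put $\Gamma_j=\sum_{i\ge0}4^in_i$. Apply H\"older's inequality with exponents $2^{i+1}$, and then apply Lemma \ref{lem:round}(i) to the successive rounds of each level. This gives
\begin{equation}\label{Gamma}
\E[e^{\Gamma_j}\mid\mathcal F_{jT}]\le\prod_i\E[e^{2\cdot8^in_i}\mid\mathcal F_{jT}]^{2^{-i-1}}\le\prod_i\big(1+e^{-13\cdot8^i}\big)^{256^i}\le1.001 .
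\end{equation}

During the block the optimum travels at most $r/32$. Levels below $k_0$ can move only at its end, by at most $r/3$ in total. On $\Omega_q$, non-faulty moves of the other levels do not increase the error. Hence
\begin{equation}\label{sup}
X_j^*\le X_j+1+\Gamma_j\quad\text{on }\Omega_q .
\end{equation}

Let $\ell$ be the least integer with $4^\ell\ge160\kappa$, and put $b=1000\kappa^24^\ell$. If $X_j\ge b$, the first round of level $k_0+\ell$ in the block is far. Let $\mathsf S$ be its event from Lemma \ref{lem:round}. On $\Omega_q\cap\mathsf S$ this round moves or is cancelled. If it is cancelled, the highest level that starts a correction during it completes that correction. In either case some level $k\ge k_0+\ell$ moves within the block. If also $\Gamma_j=0$, this move decreases the error by at least $10r$. Since $e^\Gamma\le2(e^\Gamma-1)$ for $\Gamma\ge1$, we obtain on $\Omega_q\cap\{X_j\ge b\}$
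\[
e^{X_{j+1}-X_j}\le e\,\big(e^{-10}+\mathbf 1_{\mathsf S^c}+2(e^{\Gamma_j}-1)\big).
\]
The conditional expectation of the right side is less than $1/2$. On $\{X_j<b\}$ we use \eqref{Gamma} and \eqref{sup}, and on $\Omega_q^c$ we use Theorem \ref{th:red}(i). Altogether,
\[
\E e^{X_{j+1}}\le\tfrac12\E e^{X_j}+2e^{b+1}+e^{-R_q/r_0}.
\]
Thus $\limsup_j\E e^{X_j}\le4e^{b+1}$. By \eqref{Gamma}, \eqref{sup} and Theorem \ref{th:red}(i), $\limsup_j\E(X_j^*)^2\le C$.

It remains to bound $\|p(t)-m(t)\|$ for $t$ in the block. It is at most $r$ unless a level $k>k_0$ is probing. If the round of that level is not near, then $r_k\le rX_j^*$. By Lemma \ref{lem:round}(iii), near rounds contribute at most $2A\le2r^2$ to $\E\|p-m\|^2$ on $\Omega_q$. The event $\Omega_q^c$ contributes at most $R_q^2e^{-3R_q/r_0}\to0$. Hence $\limsup_t\E\|p-x_t^*\|^2\le Cr^2$, and Theorem \ref{th:red}(ii) completes the proof.
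\end{proof}

\begin{theorem}\label{th:upper}
For every $A>0$, both designs satisfy $\Err_\Pi(0)\le CA$.
\begin{enumerate}
\item[(i)] Let $M_1>0$, and let $k_1$ be the least $k\ge0$ with $r_k^3\ge dNM_1/A$. For all $M>0$, Design I satisfies
\[
\Err_\Pi(M)\le C\Big[A+(d^2NM)^{2/5}+\Big(\frac{dNM}A\Big)^{2/3}\Big(1+\Big|\ln\frac M{M_1}\Big|\Big)\Big].
\]
\item[(ii)] Design II satisfies $\limsup_{M\to\infty}\Err_\Pi(M)/(M\ln\ln M)^{2/3}\le C(dN/A)^{2/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $k_0=0$, as happens for $M=0$, Lemma \ref{lem:track} gives the bound $CA$. Otherwise put $k=k_0-1$, so that $\Err_\Pi(M)\le Cr_k^2$. Condition \eqref{k0} fails at $k$, and $T_k$ is less than twice the right side of \eqref{Tk}. Hence
\begin{equation}\label{cases}
r_k^5\le Cd^2NM\qquad\text{or}\qquad r_k^3\le CdNMD_k/A .
\end{equation}

(i) Put $y=r_k(dNM/A)^{-1/3}$. Only the second case of \eqref{cases} with $y>1$ needs an argument. There $y^2\le C(1+|k-k_1|)$. If $k\ge k_1$, then $4^{k-k_1}\le y(M/M_1)^{1/3}$. If $k<k_1$, then $4^{k_1-k}\le4(M_1/M)^{1/3}$. So $y^2\le C(1+\ln y+|\ln(M/M_1)|)$, which implies $y^2\le C(1+|\ln(M/M_1)|)$.

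(ii) As $M\to\infty$, \eqref{cases} forces $k=O(\ln M)$, so $D_k\le(1+o(1))\ln\ln M$. Substituting this into \eqref{cases} proves the claim.
\end{proof}

\subsection{Lower Bounds for Arbitrary Protocols}

Fix any protocol $\Pi$. We use only the costs
\begin{equation}\label{hard}
f_i(t,x)=\tfrac12\|x\|^2-\ip{\theta(t)}x,\qquad i=1,\dots,n,
\end{equation}
where $\theta$ is smooth and bounded. Their minimizer is $\theta(t)$. A measurement at the origin says nothing about $\theta$, a device familiar from \cite{Shamir,KZ}.

Let $P_\theta$ be the law of $(x^o,\text{seed},B,Y)$, and let $\mathcal Y_t$ be the natural filtration. Put $\bar x=\frac1n\sum_ix_i$ and $\pi_l=\frac1n\sum_i\ip{e_l}{x_i}^2$. Girsanov's theorem \cite{LS}, localized at the exit times of $x$ from balls, shows that the laws $P_\theta$ are equivalent on each $\mathcal Y_t$. The density $dP_\theta/dP_0$ is $\exp(\Xi_t-\frac12\langle\Xi\rangle_t)$, where
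\[
\Xi_t=-\frac1{\nu^2}\sum_i\int_0^t\ip\theta{x_i}\big(dY_i-\tfrac12\|x_i\|^2ds\big),\qquad\langle\Xi\rangle_t=\frac1{nN}\sum_i\int_0^t\ip\theta{x_i}^2ds .
\]
Moreover, on $\mathcal Y_t$,
\begin{equation}\label{KL}
\mathrm{KL}(P_\theta\|P_{\theta'})=\frac1{2nN}\sum_i\E_\theta\int_0^t\ip{\theta-\theta'}{x_i}^2ds .
\end{equation}

A \emph{bump} is a smooth $M$-Lipschitz function $\mathbb{R}\to\mathbb{R}^d$ supported in $[0,\tau]$. Given times $s_j\ge0$ with $s_{j+1}\ge s_j+\tau$, a sequence of bumps $(\varphi_j)$ defines the $M$-Lipschitz path $\theta=\sum_j\varphi_j(\cdot-s_j)$. The first lemma is a gliding hump argument.

\begin{lemma}\label{lem:prefix}
Let $\Phi$ be a finite set of bumps, and suppose $\Err_\Pi(M)<E$. There is a finite sequence $\varphi_1,\dots,\varphi_{j_0}$ in $\Phi$ such that, for every continuation in $\Phi$, the mean-square tracking error is at most $E$ at all times $t\ge s_{j_0+1}$.
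\end{lemma}

\begin{proof}
Otherwise every finite sequence has a continuation with error above $E$ at some time $t\ge s_{j_0+1}$. By causality, this error is unaffected by the bumps that start after $t$. Discard them and repeat. The result is one infinite sequence with error above $E$ at arbitrarily late times, contradicting $\Err_\Pi(M)<E$.
\end{proof}

The next lemma shows that an ultimate bound controls the response to a single late bump. The idea is to repeat the bump so rarely that the protocol cannot learn from the repetitions.

\begin{lemma}\label{lem:late}
For every bump $\varphi$ and every $y>0$,
\[
\limsup_{s\to\infty}P_{\varphi(\cdot-s)}\big(\|\bar x(s+\tau/2)-\varphi(\tau/2)\|\ge y\big)\le\Err_\Pi(M)/y^2 .
\]
\end{lemma}

\begin{proof}
Assume $\Err_\Pi(M)<\infty$. Choose times $s_j$, at least $\tau$ apart, along which the probability tends to its upper limit $a$. Let $E_j$ be the event in the statement for $s=s_j$. For $S\subset\mathbb N$, let $P_S$ be the law under $\theta=\sum_{j\in S}\varphi(\cdot-s_j)$, and put $\Lambda_j=dP_{\{j\}}/dP_0$. Then $\E_0[\Lambda_j\mid\mathcal Y_{s_j}]=1$, and $dP_S/dP_0=\prod_{j\in S}\Lambda_j>0$ for finite $S$.

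Apply Lemma \ref{lem:prefix} with $\Phi=\{0,\varphi\}$, and let $S'\subset\{1,\dots,j_0\}$ describe the resulting finite sequence. By \eqref{KL}, the numbers
\[
\E_{S'}[\Lambda_j\ln\Lambda_j]=\mathrm{KL}(P_{S'\cup\{j\}}\|P_{S'}),\qquad j>j_0,
\]
are bounded. So $(\Lambda_j-1)_{j>j_0}$ is a uniformly integrable martingale difference sequence under $P_{S'}$. By Lemma \ref{lem:lln}, for each $j'\ge j_0$ the average of $\Lambda_j$ over $j'<j\le j'+K$ tends to $1$ in $P_{S'}$-probability as $K\to\infty$. It also does so in $P_0$-probability, since the two laws are equivalent.

Fix $\delta>0$. We choose consecutive finite intervals $I_1,I_2,\dots$ of integers above $j_0$ and define
\[
\bar\Lambda_0=1,\qquad\bar\Lambda_b=\bar\Lambda_{b-1}\cdot\frac1{|I_b|}\sum_{j\in I_b}\Lambda_j .
\]
Each $\bar\Lambda_b$ has $P_0$-mean one. With the earlier intervals fixed, $\bar\Lambda_b\to\bar\Lambda_{b-1}$ in probability as $|I_b|\to\infty$, and hence in $L^1(P_0)$ by Scheff\'e's lemma. We can therefore arrange $\E_0|\bar\Lambda_b-\bar\Lambda_{b-1}|\le2^{-b}\delta$. Then $\E_0|\bar\Lambda_b-1|\le\delta$ for all $b$.

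Now draw $j_b$ uniformly from $I_b$, independently over $b$, and let $S=\{j_1,j_2,\dots\}$. By causality, the mean of $P_S(E_{j_b})$ over this draw is
\[
\frac1{|I_b|}\sum_{j\in I_b}\E_0[\bar\Lambda_{b-1}\Lambda_j\mathbf 1_{E_j}]\ge\frac1{|I_b|}\sum_{j\in I_b}P_{\{j\}}(E_j)-\delta .
\]
Here we used $\E_0[|\bar\Lambda_{b-1}-1|\Lambda_j]=\E_0|\bar\Lambda_{b-1}-1|$. The right side tends to $a-\delta$. For every fixed $S$, Markov's inequality gives $\limsup_bP_S(E_{j_b})\le\Err_\Pi(M)/y^2$. The reverse Fatou lemma now yields $a-\delta\le\Err_\Pi(M)/y^2$.
\end{proof}

\begin{theorem}\label{th:lower}
For every protocol and every $M>0$,
\begin{enumerate}
\item[(i)] $\Err_\Pi(M)\ge\frac1{30}(d^2NM)^{2/5}$.
\end{enumerate}
If the ultimate error on the single static cost $f_i=\frac12\|x\|^2$ is at most $A$, where $A>0$, then also
\begin{enumerate}
\item[(ii)] $\Err_\Pi(M)\ge\frac1{21}(dNM/A)^{2/3}$;
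\item[(iii)] $\limsup_{M\to\infty}\Err_\Pi(M)/(M\ln\ln M)^{2/3}\ge c\,(dN/A)^{2/3}$, with $c$ an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a smooth $\psi:\mathbb{R}\to[0,1]$ supported in $[0,1]$, with $\psi(1/2)=1$ and $|\psi'|\le3$. For a unit vector $\omega$, the function $\rho\psi(t/\tau)\omega$ is a bump when $\tau=3\rho/M$.

(i) This is Assouad's method, as used for static costs in \cite{Shamir}. Let $\rho^5=d^2NM/144$, and let $\Phi$ consist of the bumps with $\omega\in\{\pm d^{-1/2}\}^d$. Suppose $\Err_\Pi(M)<\rho^2/4$. Take the finite sequence of Lemma \ref{lem:prefix} with $E=\rho^2/4$, and vary the direction $\omega$ of the next bump. During that bump, $\sum_l\E_\omega\pi_l\le3\rho^2$. By \eqref{KL}, the divergence caused by changing the sign of $\omega_l$, averaged over $l$, is at most
\[
\frac{2\rho^2}{Nd^2}\cdot3\rho^2\tau=\frac18 .
\]
The average total variation distance is therefore at most $1/4$. At the peak of the bump, the sign of $\bar x_l$ differs from that of $\omega_l$ with probability at least $3/8$, on average over $l$ and $\omega$. So some $\omega$ has error at least $3\rho^2/8>E$, a contradiction. Finally, $4\cdot144^{2/5}<30$.

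For (ii) and (iii) we may increase $A$ slightly and assume $\sum_l\E_0\pi_l(t)\le A$ for all large $t$.

(ii) Let $\rho^3=dNM/(12A)$, and start a bump with $\omega=\pm e_l$ at a late time $s$. By \eqref{KL}, for some $l$ and both signs,
\[
\mathrm{KL}(P_0\|P_\theta)\le\frac{\rho^2\tau A}{2Nd}=\frac18 .
\]
The two events $\{\|\bar x(s+\tau/2)\mp\rho e_l\|<\rho\}$ are disjoint, so one has $P_0$-probability at most $1/2$. Under the corresponding bump it has probability at most $3/4$. One of the $2d$ bumps has this property for arbitrarily large $s$. Lemma \ref{lem:late} with $y=\rho$ gives $\Err_\Pi(M)\ge\rho^2/4$, and $4\cdot12^{2/3}<21$.

(iii) Choose an absolute constant $\eta>0$ with $(60\eta)^{2/3}<1/40$. Suppose that
\[
\Err_\Pi(M)\le(\eta\,dNM\ln\ln M/A)^{2/3}\quad\text{for all large }M .
\]
We show that the protocol then probes too much on the static cost.

Let $K$ be large and $\lambda=\frac12\ln K$. For $K<k\le2K$ put
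\[
\tau_k=4^{-k},\qquad\rho_k^2=\frac{dN\lambda}{5A\tau_k},\qquad M^{(k)}=\frac{3\rho_k}{\tau_k}.
\]
For large $K$ these speeds are large and $\ln\ln M^{(k)}\le4\lambda$. Hence $\Err_\Pi(M^{(k)})\le(60\eta)^{2/3}\rho_k^2<\rho_k^2/40$.

Fix $l$ and a late time $t$. Let $P_k$ be the law under the single bump of height $\rho_k$ and direction $e_l$ on $[t-\tau_k,t]$. Put $O_k=\{\|\bar x(t-\tau_k/2)\|>\rho_k/2\}$. By Lemma \ref{lem:late} and Markov's inequality, for all large $t$ and all $k,l$,
\[
P_k(O_k)\ge0.9,\qquad P_0(O_k)\le4A/\rho_k^2=O(4^{-K}).
\]

Let $H_k$ be the event that the process $\langle\Xi\rangle$ of this bump reaches $\lambda$ by time $t-\tau_k/2$. Let $\Lambda$ be the density $dP_k/dP_0$, stopped at the earlier of that hitting time and $t-\tau_k/2$. Since $\exp(2\Xi-2\langle\Xi\rangle)$ is a supermartingale,
\[
\E_0[\Lambda^2\mid\mathcal Y_{t-\tau_k}]\le e^\lambda=\sqrt K .
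\]
Both $H_k$ and $O_k\setminus H_k$ are determined at the stopping time. The Cauchy--Schwarz inequality gives $P_k(O_k\setminus H_k)\le(\sqrt KP_0(O_k))^{1/2}\le0.1$ for large $K$. Thus $P_k(H_k)\ge0.8$.

Put $\alpha_k=P_k(H_k\mid\mathcal Y_{t-\tau_k})$. The laws $P_k$ and $P_0$ agree on $\mathcal Y_{t-\tau_k}$, so $\E_0\alpha_k\ge0.8$. The conditional Cauchy--Schwarz inequality gives $P_0(H_k\mid\mathcal Y_{t-\tau_k})\ge\alpha_k^2/\sqrt K$. The events $H_{k'}$ with $k'<k$ lie in $\mathcal Y_{t-\tau_k}$. Let $H$ be the event that no $H_k$ occurs. Splitting according to the first $H_k$ that occurs, we get
\[
1\ge K^{-1/2}\sum_k\E_0[\mathbf 1_H\alpha_k^2]\ge\sqrt K\,\big(P_0(H)-0.2\big)_+^2 .
\]
So $P_0(H)\le1/2$ for large $K$.

On $H_k$ we have $\int_{t-\tau_k}^t\pi_l\ge N\lambda/\rho_k^2=5A\tau_k/d$. For each late $t$, such an inequality therefore holds for some $k$ with $P_0$-probability at least $1/2$. Integrate over $t\in[t_0,t_0+1]$ with $t_0$ large, and apply Lemma \ref{lem:max} to $\pi_l\mathbf 1_{[t_0-1,t_0+1]}$. This gives
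\[
\frac12\le\frac d{5A}\,\E_0\int_{t_0-1}^{t_0+1}\pi_l\,dt .
\]
Summing over $l$ yields $d/2\le2d/5$, a contradiction.
\end{proof}

\begin{remark}
Letting $A\to0$ in (ii) shows that mean-square convergence on one static quadratic forces $\Err_\Pi(M)=\infty$ for every $M>0$. The iterated logarithm in (iii) is analogous to the one found by Farrell \cite{Farrell} for sequential tests of a mean of unknown size.
\end{remark}

\subsection{The Price of Adaptation}

\begin{theorem}\label{th:main}
The following hold with constants that depend only on $\kappa$. The infima run over all causal protocols, and their orders are attained by the distributed protocols of Section 3.
\begin{enumerate}
\item[(i)] For all $A,M>0$,
\[
\inf_{\Pi:\,\Err_\Pi(0)\le A}\Err_\Pi(M)\asymp(d^2NM)^{2/5}+\Big(\frac{dNM}A\Big)^{2/3}.
\]
In particular, $\Err^*(M)\asymp(d^2NM)^{2/5}$.
\item[(ii)] For all $0<M_0\le M_1$,
\[
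\inf_\Pi\ \sup_{M_0\le M\le M_1}\frac{\Err_\Pi(M)}{\Err^*(M)}\asymp\max\Big\{1,\Big(\frac{M_1}{d^{5/2}M_0}\Big)^{4/25}\Big\}.
\]
\item[(iii)] For all $A>0$,
\[
\inf_{\Pi:\,\Err_\Pi(0)\le A}\ \limsup_{M\to\infty}\frac{\Err_\Pi(M)}{(M\ln\ln M)^{2/3}}\asymp\Big(\frac{dN}A\Big)^{2/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $E(M)=(d^2NM)^{2/5}$, so that
\begin{equation}\label{id}
\Big(\frac{dNM}A\Big)^{2/3}=E(M)\Big(\frac{E(M)}{dA}\Big)^{2/3}.
\end{equation}
The lower bounds in (i) and (iii) follow from Theorem \ref{th:lower}. For the upper bound in (i), use Design I with $M_1=M$ and with $\min\{A/C,E(M)\}$ in place of $A$, and apply \eqref{id}. For (iii), use Design II with $A/C$ in place of $A$.

For (ii), put $\gamma=E(M_1)/(dE(M_0))$. The right side of (ii) is $R=\max\{1,\gamma^{2/5}\}$. Suppose a protocol has a finite worst ratio $R'$, which is necessarily at least $1$. Then $\Err_\Pi(0)\le\Err_\Pi(M_0)\le CR'E(M_0)$. Theorem \ref{th:lower}(ii) at speed $M_1$ and \eqref{id} give $R'\ge c(\gamma/R')^{2/3}$. Hence $R'\ge cR$.

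Conversely, use Design I with $A=RE(M_0)$ and the given $M_1$. For $M\in[M_0,M_1]$, Theorem \ref{th:upper} and \eqref{id} give
\[
\frac{\Err_\Pi(M)}{E(M)}\le C\Big[R+1+\Big(\frac\gamma R\Big)^{2/3}\Big(\frac M{M_1}\Big)^{4/15}\Big(1+\ln\frac{M_1}M\Big)\Big]\le CR,
\]
because $\gamma\le R^{5/2}$ and $s^{4/15}(1+\ln(1/s))$ is bounded on $(0,1]$.
\end{proof}

\begin{remark}
The known-speed order $(d^2NM)^{2/5}$ is the expected one. It balances the static error $d\sqrt{N/T}$ over a window of length $T$ \cite{Shamir} against the drift error $M^2T^2$. The effect of an unknown speed is the second term in (i). That term contains $d$ rather than $d^2$, which creates the range of free adaptation in (ii).
\end{remark}

\section{An Example}

We report no simulations, but the lower bound can be evaluated directly. The example in \cite{LH} has $n=10$, $d=2$, $\mu=L=1$ and speed $M=0.3\sqrt2$. Add measurement noise with $\nu=1$, so that $N=0.1$. By Theorem \ref{th:lower}(ii), a protocol with ultimate error $10^{-4}$ on static costs has worst-case ultimate error above $4$ over the costs with that speed. If its static error is $10^{-6}$, the worst-case error is above $90$. These figures hold for every graph and every rule for adjusting the parameters.

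\section{Conclusion}

This paper determines what adaptive time scales can achieve in zeroth-order tracking with noisy measurements. A slow-fast protocol can match the known-speed error over a range of speeds of ratio $d^{5/2}$. Beyond that range every protocol pays a polynomial price, and over an unbounded range it also pays an iterated logarithm.

The results concern the ultimate mean-square error and make no claim about time-averaged criteria. The constants in the upper bounds are large, and their dependence on $\kappa$ has not been optimized. The protocols use undelayed communication, and their gains and switching rates grow with time. The lower bounds remain valid under actuator limits and delays, but the matching upper bounds in those settings are open. It would also be useful to know how far the price falls when the optimal value is known, since the costs \eqref{hard} have an optimal value that varies.

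\end{document}
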